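# A Tight Exponential Bound on the Complexity of Approximate Regularization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact regularization path of a support vector machine (SVM) can have exponentially many bends. The usual remedy is to compute a small set of classifiers that contains a nearly optimal one for each parameter value. We prove that under a relative error guarantee, no such small set need exist. For every approximation factor, however large, we construct $n=2d$ points in $\mathbb R^d$ that require $2^{n/2}/4$ classifiers, for both the $C$-SVM and the $\nu$-SVM.

The base $\sqrt2$ is optimal for the $C$-SVM, and for the $\nu$-SVM when one class has $o(n)$ points. We also show that the path can be space-filling: with $O(k^2\log(k/\varepsilon))$ training points, the optimal normal vector comes within $\varepsilon$ of every direction in a $k$-dimensional orthant.

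## 1 Introduction

Gärtner, Jaggi and Maria [8] constructed $2d+2$ points in $\mathbb R^d$ whose SVM solution path has $\Omega(2^d)$ bends. They contrasted this with approximate paths, for which bounds independent of the number of points and of the dimension were known. Indeed, a count of bends does not tell us whether the classifiers along the path differ in any way that matters.

Here we show that exponentially many of them can be indispensable, even when very crude approximations are accepted, and we determine how many.

### 1.1 Approximate Solution Paths

An instance consists of points $p_1,\dots,p_n\in\mathbb R^d$, not necessarily distinct, with labels $y_i=\pm1$. The classes $P^+,P^-$ have sizes $n_+,n_-\ge1$, and $n_0:=\min(n_+,n_-)$. We fix a factor $\kappa\ge1$.

**The $\nu$-SVM.** For $1/n_0\le\mu\le1$, the reduced convex hull $\operatorname{conv}_\mu(P)$ consists of the convex combinations of $P$ with all coefficients at most $\mu$. The $\nu$-SVM finds the shortest vector $v(\mu)$ of
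$$R_\mu:=\operatorname{conv}_\mu(P^+)-\operatorname{conv}_\mu(P^-),$$
see [7]. Let $\delta(\mu):=\|v(\mu)\|$. The *margin* of a unit vector $u$ is $\min_{v\in R_\mu}u^Tv$. If $\delta(\mu)>0$, the largest margin is $\delta(\mu)$, attained by the *optimal normal* $v(\mu)/\delta(\mu)$. A *$\kappa$-approximate path* is a set of unit vectors that contains, for each $\mu$ with $\delta(\mu)>0$, one of margin at least $\delta(\mu)/\kappa$.

**The $C$-SVM.** Let $L(w,b):=\sum_i\max\{0,1-y_i(w^Tp_i+b)\}$ and $L^*:=\min L$. With $\lambda=1/C$, the $C$-SVM minimizes
$$V_\lambda(w,b):=\tfrac\lambda2\|w\|^2+L(w,b)-L^*.$$
A *$\kappa$-approximate path* is a set of pairs $(w,b)$ that contains, for each $\lambda>0$, one with $V_\lambda(w,b)\le\kappa\min V_\lambda$. We subtract the unavoidable loss $L^*$ because otherwise the optimum for non-separable data lies between $1$ and $n$, and even $w=0$ is within a factor $n$ of it.

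### 1.2 Complexity of Approximate Solution Paths

We prove three results.

- For every $\kappa$ there are $n=2d$ points in $\mathbb R^d$, with $n_-=2$, on which every $\kappa$-approximate path of either SVM has size at least $2^{n/2}/4$ (Theorem 4).
- The optimal normals can fill any polyhedral cone whose generators have pairwise nonnegative inner products. The number of training points is polynomial in the number of generators and only logarithmic in the inverse accuracy (Theorem 5).
- Every $C$-SVM has a $(1+\varepsilon)$-approximate path of size $O(n^32^{n/2}/\varepsilon)$. For the $\nu$-SVM we obtain $2^{n/2+o(n)}/\varepsilon$ if $n_0=o(n)$, and $O(n^31.71^n/\varepsilon)$ in general (Theorem 10).

For comparison, counting active sets gives the base $3$.

### 1.3 Algorithms for Approximate Paths

Giesen, Jaggi and Laue [9] compute approximate paths of size $O(1/\varepsilon)$. Bounds of order $1/\sqrt\varepsilon$ were obtained for the Lasso [15], for concavely parameterized problems together with a matching lower bound [10], and for further losses [16]. These results use additive errors or restrict the parameter range, and their constants depend on that range or on the data. We know of no earlier exponential lower bound for approximate SVM paths.

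Our bounds depend on $n$ alone and concern the whole parameter range. The examples use numbers with exponentially many digits, and a doubly exponential range of $\lambda$. Such a range is unavoidable: the procedure of Section 5.4 covers $[\lambda',\lambda'']$ with $O(1+\varepsilon^{-1}\log(\lambda''/\lambda'))$ classifiers.

### 1.4 Relation to Linear Programming and Extended Formulations

From [8] we take the ideas of stretching a polytope and of sliding the reduced hull of two points along a line. In place of the Goldfarb cube we use a polygon generated by reflections. This technique is due to Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [13], and it was applied to equally spaced points on a parabola in [5].

Doubly exponential scales were used in [1, 3] to prove lower bounds for interior point methods; the example of [3] has $2^d-1$ segments with $2d$ inequalities. An upper bound in that setting was obtained in [2] by counting vertices. Our upper bound instead studies a slack matrix in the spirit of Yannakakis [17], and it ends with the random deletion argument for biclique covers of Hansel [11] and Katona and Szemerédi [14]. For general smooth convex losses, regularization paths of infinite length are known [6].

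## 2 Support Vector Machines

### 2.1 Optimal Pairs

Let $A$ be the matrix with columns $y_ip_i$, and let $B:=\{\beta\in[0,1]^n:\sum_i y_i\beta_i=0\}$. Standard duality gives
$$\min V_\lambda=\max_{\beta\in B}\Big(\mathbf 1^T\beta-\frac{\|A\beta\|^2}{2\lambda}\Big)-L^*,\qquad L^*=\max\{\mathbf 1^T\beta:\beta\in B,\ A\beta=0\}.\tag{1}$$
We fix a maximizer $\beta^*$ of the second problem.

We index the $2n$ box constraints by $e=(i,0)$ and $e=(i,1)$. With $c_i:=y_i(w^Tp_i+b)-1$, their *slacks* and *multipliers* are
$$h_{(i,0)}:=\beta_i,\quad h_{(i,1)}:=1-\beta_i,\qquad a_{(i,0)}:=\max(c_i,0),\quad a_{(i,1)}:=\max(-c_i,0).$$
For every $(w,b)$ and every $\beta\in B$,
$$0\le\sum_e a_eh_e=\sum_i c_i\beta_i+L(w,b)=w^TA\beta-\mathbf 1^T\beta+L(w,b).\tag{2}$$
We call $((w,b),\beta)$ an *optimal pair* for $\lambda\ge0$ if it satisfies the Karush–Kuhn–Tucker conditions: $\lambda w=A\beta$, and $a_eh_e=0$ for all $e$. To such a pair we attach
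$$r:=\|w\|,\quad z:=\|A\beta\|=\lambda r,\quad t:=\mathbf 1^T\beta,\quad \ell:=L(w,b),\quad \xi:=\ell-L^*,\quad u:=w/r.$$

We use the following standard facts about quadratic regularization. For $\lambda>0$ the optimal $w(\lambda)$ is unique and continuous. It tends to $0$ as $\lambda\to\infty$, and to the shortest minimizer $w(0)$ of $\min_bL(w,b)$ as $\lambda\to0$. Thus $r,z,\ell$ are continuous functions on $[0,\infty)$. The first is nonincreasing and the other two are nondecreasing. If $w(0)\ne0$, then $w(\lambda)\ne0$ for all $\lambda$.

For optimal pairs numbered $j$ and $k$, define
$$S(j,k):=\sum_e a_e(j)h_e(k)=w_j^TA\beta_k-t_k+\ell_j .$$

**Lemma 1.** *Any two optimal pairs satisfy*
$$t_j=\ell_j+r_jz_j,\qquad t_k\le \ell_j+r_jz_k,\tag{3}$$
$$(r_j-r_k)z_j\le \ell_k-\ell_j\le(r_j-r_k)z_k.\tag{4}$$
*If $z_j,z_k>0$, then $u_j^Tu_k>0$.*

*Proof.* The relations (3) follow from $S(j,j)=0$ and $S(j,k)\ge0$. Using them in both orders gives (4). For the last claim, let $\ell_j\le\ell_k$. Then $r_jz_k\,u_j^Tu_k\ge t_k-\ell_j\ge r_kz_k>0$. ∎

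### 2.2 Geometric Interpretation

The two SVMs are linked by
$$R_\mu=\{\mu A\beta:\beta\in B,\ \mathbf 1^T\beta=2/\mu\}.\tag{5}$$
Suppose that $\beta$ represents $v(\mu)\neq0$. For a suitable Lagrange multiplier $\lambda$, it minimizes $\frac12\|A\beta\|^2-\lambda\mathbf 1^T\beta$ over $B$. Comparison with the zero vector shows that $\lambda>0$. Hence $\beta$ belongs to an optimal pair with $t=2/\mu$ and $\delta(\mu)=\mu z$, and the optimal normal is $u$.

## 3 A Polygon in Two Dimensions

We first choose the function that $\delta$ is to imitate. For $T>1$ and $m\ge1$, call $1,T^{-1},\dots,T^{-(2^m-1)}$ the *knots*. Let $\Pi(T,m)$ be the convex hull of the origin and the points $(\sigma,\sigma^2)$, where $\sigma$ is a knot. Its lower boundary is the graph of an increasing convex function $f_T$ on $[0,1]$. For every knot $\sigma$ and all $s\in[0,1]$,
$$f_T(\sigma)=\sigma^2,\qquad f_T(s)\ge s^2,\qquad f_T(s)\ge T\sigma(s-\sigma).\tag{6}$$
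The last inequality is trivial for $\sigma=1$. Otherwise it follows from the line $(T+1)\sigma s-T\sigma^2$ through the edge over $[\sigma,T\sigma]$.

**Lemma 2.** *$\Pi(T,m)$ is a linear image of a polytope defined by $2m+1$ inequalities in $m+1$ variables.*

*Proof.* Let $K_m\subset\mathbb R^3$ be the cone spanned by $g_j:=(1,T^{-j},T^{-2j})$, $0\le j<2^m$. The cone $K_1$ is described by two nonnegative variables. For the step to $K_{m+1}$, put
$$M:=2^{m+1}-1,\qquad \rho(x):=T^Mx_3-x_1,\qquad g:=(1,0,-T^{-M}).$$
For $j<2^m$ we have $\rho(g_j)>0$ and $g_j+\rho(g_j)g=T^{M-2j}g_{M-j}$. It follows that
$$K_{m+1}=\{x+\theta g: x\in K_m,\ 0\le\theta\le\rho(x)\}.$$
Indeed, the right side is a convex cone containing all generators of $K_{m+1}$. Conversely, each of its points lies between $x$ and $x+\rho(x)g$, which both belong to $K_{m+1}$.

Each step adds one variable and two inequalities. Finally we impose $x_1\le1$ and project to $(x_2,x_3)$. The system is bounded because all variables are nonnegative and $x_1$ is their sum. ∎

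## 4 The High-Dimensional Case

We now turn each inequality of Lemma 2 into a training point. The reduced hulls will touch at $\mu=1$, and their distance will grow like $f_T$ as $\mu$ decreases.

### 4.1 Stretching

Since the distance becomes extremely small, we need the stretching to have small *relative* error, uniformly in $\mu$.

**Lemma 3.** *Let $Q\subset[0,1]\times\mathbb R^D$ be an affine image of a polytope defined by $q$ inequalities in $a$ variables. Suppose that $Q$ contains the origin and a point with first coordinate $1$. Let $\zeta(s)$ be the shortest vector in $\{\zeta:(s',\zeta)\in Q\text{ for some }s'\ge s\}$.*

*For every $\gamma>0$ there is an instance in $\mathbb R^D\times\mathbb R^{q-a+1}$ with $n_+=q+1$ and $n_-=2$ such that, for all $s\in[0,1]$ and $\mu=1-s/2$,*
$$\delta(\mu)\le\|\zeta(s)\|,\qquad \|v(\mu)-(\zeta(s),0)\|\le\gamma\|\zeta(s)\|.$$

*Proof.* Write the inequalities as $\alpha_i(x)\ge0$, $1\le i\le q$. The polytope is bounded, so the linear parts of the $\alpha_i$ span $\mathbb R^a$ and have a strictly positive linear dependence. After positive scaling, $\sum_i\alpha_i(x)$ is therefore constant. The constant is positive because the polytope has more than one point, and we scale it to $1/2$. We add the coordinate $\alpha_0:=1/2$.

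The map $x\mapsto\alpha(x)$ identifies the polytope with
$$X=\{\alpha\in\mathbb R^{q+1}:\alpha\ge0,\ \mathbf 1^T\alpha=1,\ E\alpha=0\}$$
for a matrix $E$ with $q-a$ rows. All coordinates of points in $X$ are at most $1/2$. The map onto $Q$ can be written as $\alpha\mapsto(c^T\alpha,Z\alpha)$.

For a large number $\Lambda$, let $P^+$ consist of the points $(Z_i,\Lambda c_i,\Lambda E_i)$, where $Z_i,E_i$ denote columns. Let $P^-:=\{0,(0,2\Lambda,0)\}$. For $\mu=1-s/2$, the set $R_\mu$ then consists of the vectors
$$\big(Z\alpha,\ \Lambda(c^T\alpha-s'),\ \Lambda E\alpha\big),\qquad 0\le\alpha_i\le\mu,\quad \mathbf 1^T\alpha=1,\quad s\le s'\le2-s.$$
Since $\mu\ge1/2$, it contains $v^*:=(\zeta(s),0,0)$. This proves the first claim.

Let $\alpha,s'$ represent $v=v(\mu)$, and put $\rho:=\|(c^T\alpha-s',E\alpha)\|$. Hoffman's theorem [12] bounds the distance from a point to a nonempty polyhedron by a constant times the norm of its constraint violations, and the constant does not depend on the right-hand side. We apply it to $\{\hat\alpha\in X:c^T\hat\alpha\ge s\}$. We obtain a point $\hat\alpha$ of this set with $\|Z\hat\alpha-Z\alpha\|\le H\rho$, where $H$ is independent of $s$ and $\Lambda$. By Cauchy–Schwarz,
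$$\|v^*\|\le\|Z\alpha\|+H\rho\le\|v\|\sqrt{1+H^2/\Lambda^2}.$$
As $v$ is the shortest vector of a convex set containing $v^*$,
$$\|v-v^*\|^2\le\|v^*\|^2-\|v\|^2\le(H/\Lambda)^2\|v^*\|^2.$$
It remains to choose $\Lambda\ge H/\gamma$. ∎

### 4.2 Many Classifiers Are Needed

**Theorem 4.** *For all $d\ge3$ and $\kappa\ge1$ there are $n=2d$ points in $\mathbb R^d$, with $n_-=2$, on which every $\kappa$-approximate path has size at least $2^d/4$. This holds for both the $\nu$-SVM and the $C$-SVM.*

*Proof.* Let $T:=16\kappa$ and $m:=d-2$. Apply Lemma 3 to $\Pi(T,m)$ with $\gamma=1/2$. We get $2m+4$ points in dimension $m+2$ with
$$f_T(s)/2\le\delta(1-s/2)\le f_T(s).\tag{7}$$
For each SVM, we assign a parameter value to each of the $2^m$ knots. We then show that no classifier is good for two knots $\sigma$ and $\sigma'\le\sigma/T$.

*The $\nu$-SVM.* To $\sigma$ we assign $s=\sigma/2$. By (6) and (7), the optimal margin there is at least $\sigma^2/8$.

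For $\mu\ge1/2$, a linear function is minimized over a reduced hull by giving weight $\mu$ to its smallest value and $1-\mu$ to its second smallest. The margin of a fixed unit vector is therefore an affine function $M(s)$. If the vector is good for both knots, then $M(\sigma'/2)>0$ and $M(\sigma/2)\ge\sigma^2/(8\kappa)$. Interpolating at $\sigma'$ gives
$$M(\sigma')\ge\frac{\sigma'}{\sigma-\sigma'}\cdot\frac{\sigma^2}{8\kappa}\ge2\sigma'^2.$$
This contradicts $M(\sigma')\le f_T(\sigma')=\sigma'^2$.

*The $C$-SVM.* By (7), $\delta$ vanishes exactly at $\mu=1$, so (1) and (5) give $L^*=2$. To $\sigma$ we assign $\lambda=T^2\sigma^3$.

Let $\beta\in B$ satisfy $\mathbf 1^T\beta=2/\mu\ge2$, with $\mu=1-s/2$. Then $\mathbf 1^T\beta-2=s/\mu\le2s$ and $\|A\beta\|\ge f_T(s)/2$. With (6) we obtain
$$\mathbf 1^T\beta-2\le2\sigma+\frac{4\|A\beta\|}{T\sigma},$$
which also holds trivially if $\mathbf 1^T\beta<2$. By (1), $\min V_\lambda\le2\sigma+8\lambda/(T\sigma)^2=10\sigma$.

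If $(w,b)$ is good for both knots, we conclude that
$$\|w\|\le\frac{\sqrt{20\kappa}}{T\sigma},\qquad L(w,b)-2\le10\kappa\sigma'\le\frac{10\kappa\sigma}{T}.$$
Now use (2) with the $\beta$ that represents $v(\mu)$ at $\mu=1-\sigma/2$. It gives $L(w,b)-2\ge(\sigma-\|w\|\sigma^2)/\mu$. Therefore
$$\sigma\le L(w,b)-2+\|w\|\sigma^2\le\frac{10\kappa+\sqrt{20\kappa}}{T}\,\sigma<\sigma,$$
a contradiction. ∎

### 4.3 The Path Can Fill a Cone

By Lemma 1, any two optimal normals of one instance form an acute angle. This turns out to be the only obstruction to filling a polyhedral cone. We use one polygon per generator. The ratio $f_T(s)/s^2$ oscillates in $\log s$, and slightly different periods make all combinations of phases appear.

**Theorem 5.** *Let $g_1,\dots,g_k\in\mathbb R^D$ be unit vectors with $g_i^Tg_j\ge0$, let $U$ be the set of unit vectors in the cone they span, and let $0<\varepsilon\le1/2$. There is an instance of $n=O(k^2\log(k/\varepsilon))$ points in $\mathbb R^D\times\mathbb R^{D'}$, $D'\le n$, whose set of optimal normals has Hausdorff distance at most $\varepsilon$ from $U\times\{0\}$.*

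*Proof.* Put
$$W:=8k/\varepsilon,\quad T:=(W+2)^4,\quad M:=\lceil4T\ln T\rceil,\quad T_i:=T^{1/(1+M^{-i})},\quad m:=\lceil\log_2(2M^k)\rceil,$$
and let
$$Q:=\Big\{\Big(s,\sum_i\zeta_ig_i\Big):(s,\zeta_i)\in\Pi(T_i,m)\text{ for }i=1,\dots,k\Big\}.$$
By Lemma 2, $Q$ is the image of a polytope with $k(2m+1)=O(k^2\log(k/\varepsilon))$ inequalities. The norm of a nonnegative combination of the $g_i$ increases with each coefficient. Hence $\zeta(s)=\sum_if_{T_i}(s)g_i$.

We apply Lemma 3 with $\gamma=\varepsilon/4$. Normalizing two vectors at most doubles their relative distance. So for each $s>0$, the optimal normal is within $\varepsilon/2$ of the direction of $(\zeta(s),0)$, which lies in $U\times\{0\}$.

Conversely, let $u=\sum_ix_ig_i\in U$ with $x_i\ge0$. Then all $x_i\le1$. If $s=T_i^{-(l+\vartheta)}$ with an integer $0\le l\le2^m-2$ and $\vartheta\in[0,1]$, the equation of the chord gives
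$$f_{T_i}(s)/s^2=\psi_i(\vartheta):=T_i^{\vartheta}+T_i^{\vartheta-1}-T_i^{2\vartheta-1}.$$
Since $\sqrt T\le T_i\le T$, we have $\psi_i(0)=1$, $\psi_i(1/2)\ge W+1$ and $|\psi_i'|\le M$. Choose $\vartheta_i\in[0,1/2]$ with $\psi_i(\vartheta_i)=1+Wx_i$, and set
$$j:=\sum_{i=1}^k\lfloor M\vartheta_i\rfloor M^{i-1},\qquad s:=T^{-j}=T_i^{-(j+j/M^i)}.$$
The exponent $j+j/M^i$ is at most $2^m-2$, and its fractional part is within $1/M$ of $\vartheta_i$. Thus $|f_{T_i}(s)/s^2-Wx_i|\le2$ for all $i$, and
$$\|\zeta(s)/(Ws^2)-u\|\le2k/W=\varepsilon/4.$$
The direction of $\zeta(s)$ is therefore within $\varepsilon/2$ of $u$. ∎

Two polygons already give exponential total rotation. Take orthogonal $g_1,g_2$ and the polygons $\Pi(4,m)$ and $\Pi(16,m)$, so that $n=4m+5$. At $s=4^{-j}$, $0\le j<2^m$, the vector $\zeta(s)/s^2$ alternates between $(1,1)$ and $(1,13/4)$. For small $\gamma$, the optimal hyperplane thus swings by more than $20^\circ$ a total of $\Omega(2^{n/4})$ times.

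## 5 The Upper Bound

Our construction spends two points on each doubling, and we now show why this is necessary. For two optimal pairs at very different scales, both $S(j,k)$ and $S(k,j)$ need a large summand. We will see that a constraint which supplies summands of the first kind around some pair cannot also supply that pair with one of the second kind.

Throughout, $\eta:=2^{-n-2}(n+1)^{-2}$ and $T:=4/\eta^2$. Note that $\log T=O(n)$.

### 5.1 Chains

A *chain* is a finite sequence of optimal pairs with $z_j>0$, $z_{j+1}\ge Tz_j$ and $r_{j+1}\le r_j/T$. It is *steep* if also $\xi_{j+1}\ge T\xi_j>0$.

Fix a chain and discard every second member. We call the remaining members *nodes* and renumber them $1,\dots,N$. For $j<k$ let
$$F(j,k):=r_jz_k,\qquad G(j,k):=\ell_k-t_j.$$

**Lemma 6.** *For nodes $j<k$:*

1. *$(u_j^Tu_k-2/T)F(j,k)\le S(j,k)\le F(j,k)$.*
2. *$Tr_kz_j\le G(j,k)$ and $G(j,k)/2\le S(k,j)\le2G(j,k)$.*
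3. *$G(j,k)$ does not decrease when the interval $[j,k]$ is enlarged.*
4. *If the chain is steep, then $|S(k,j)-\xi_k|\le4\xi_k/T$.*

*Proof.* By (3) and (4), $\ell$ and $t$ increase along the chain, which gives item 3. Let $g$ be a discarded member between $j$ and $k$. Item 1 follows from
$$0\le t_k-\ell_j\le\ell_g-\ell_j+r_gz_k\le r_jz_g+r_gz_k\le2F(j,k)/T.$$
For item 2, we have $|S(k,j)-G(j,k)|\le r_kz_j$, while (3) gives
$$G(j,k)\ge(t_g-r_kz_g)-(\ell_g+r_gz_j)\ge(1-2/T)r_gz_g\ge Tr_kz_j.$$
For item 4, (4) yields $r_jz_j\le2(\xi_g-\xi_j)$. Hence
$$|S(k,j)-\xi_k|\le r_kz_j+\xi_j+r_jz_j\le4\xi_g\le4\xi_k/T.\qquad∎$$

### 5.2 Forward and Backward Covers

Let $j<k$ be nodes. A constraint $e$ covers $(j,k)$

- *forward* if $a_e(j)h_e(k)\ge\eta F(j,k)$, and
- *backward* if $a_e(k)h_e(j)\ge\eta G(j,k)$.

In both cases, complementary slackness shows that $h_e$ vanishes at exactly one of the two nodes. A node $g$ is *inside* $e$ if $j<g<k$ for some pair $(j,k)$ that $e$ covers forward. The next lemma is the heart of the proof.

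**Lemma 7.** *If $g$ is inside $e$, then $h_e(g)\le\eta$, and $g$ is not an endpoint of any pair that $e$ covers backward.*

*Proof.* Let $e$ cover $(j,k)$ forward, with $j<g<k$. We drop the index $e$ and write $F=F(j,k)$. Since $h(k)\le1$, we have $a(j)\ge\eta F$. Also $a(j)h(g)\le S(j,g)\le F/T$. This proves the first claim.

Suppose that $e$ covers $(g,l)$ backward, where $l>g$. Multiplying the two covering inequalities and regrouping gives
$$\eta^2F\,G(g,l)\le a(j)h(g)\cdot a(l)h(k)\le r_jz_g\,S(l,k).$$
We bound the right side by Lemma 6.

- If $l>k$, it is at most $(F/T)\cdot2G(k,l)\le2F\,G(g,l)/T$.
- If $l=k$, it is zero.
- If $l<k$, it is at most $F\,r_lz_g\le F\,G(g,l)/T$.

Each case contradicts $\eta^2=4/T$.

If $e$ covers $(l,g)$ backward, where $l<g$, the same regrouping gives
$$\eta^2F\,G(l,g)\le a(g)h(k)\cdot a(j)h(l)\le r_gz_k\,S(j,l).$$
For $l<j$ the right side is at most $(F/T)\cdot2G(l,j)\le2F\,G(l,g)/T$. For $l=j$ it is zero. For $l>j$ it is at most $F\,r_gz_l\le F\,G(l,g)/T$. Again each case is a contradiction. ∎

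Next we show that many pairs are covered. For each training point, choose one of its two constraints that has slack at least $1/2$ at $\beta^*$. Call it *far*, and call the other one *near*.

**Lemma 8.**

1. *Among any $n+1$ nodes, some pair is covered forward.*
2. *Every pair is covered backward.*
3. *If the chain is steep, then no far constraint covers a pair forward, and among any $n+2$ nodes some pair is covered backward by a near constraint.*

*Proof.* The vectors $u_j$ lie in the column space of $A$, so any $n+1$ of them have a singular Gram matrix. This matrix is not strictly diagonally dominant, and its entries are positive by Lemma 1. Hence $u_j^Tu_k\ge1/n$ for some $j<k$. Then $S(j,k)\ge F(j,k)/(2n)$, and one of its $2n$ summands is at least $\eta F(j,k)$. Item 2 follows in the same way from $S(k,j)\ge G(j,k)/2$.

Now let the chain be steep. Applying (2) to node $j$ and $\beta^*$ shows that
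$$\sum_{e\text{ far}}a_e(j)\le2\xi_j.\tag{8}$$
By (4), $F(j,k)\ge\xi_k-\xi_j\ge(T-1)\xi_j$. So far constraints cover nothing forward.

On any $n+2$ nodes, consider the matrix
$$Y_{kj}:=1-\frac1{\xi_k}\sum_{e\text{ far}}a_e(k)h_e(j).$$
It has rank at most $n+1$ and unit diagonal, and its entries lie in $[-1,1]$ by (8). Suppose that no near constraint covers a pair of these nodes backward. Since $G(j,k)\le\xi_k$, Lemma 6(4) gives
$$|Y_{kj}|\le4/T+n\eta\le(n+1)\eta\qquad(j<k).$$
In the maximum row sum norm, the part of $Y$ below the diagonal thus has norm at most $(n+1)^2\eta=2^{-n-2}$. By back substitution, the remaining upper triangular part has an inverse of norm at most $2^{n+1}$. So $Y$ is invertible, contradicting its rank. ∎

### 5.3 Counting the Nodes

**Lemma 9.** *A steep chain has length $O(n^22^{n/2})$. Every chain has length*
$$O(n^2)\cdot\min\{1.71^n,\ 2^{n/2}(n/n_0)^{n_0}\}.$$

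*Proof.* Call a node *exceptional for $e$* if it is not inside $e$, but is an endpoint of a pair $(j,k)$ with $k-j\ge8n$ that $e$ covers forward. An exceptional left endpoint is followed by $8n-1$ nodes inside $e$, so there are at most $N/(8n)$ of them. The same holds for right endpoints.

Summing over the $2n$ constraints, at least $N/2$ nodes are exceptional for none. Among these we choose a set $J$ in a single residue class modulo $8n$, with $|J|\ge N/(16n)$. Whenever $e$ covers a pair from $J$ forward, both its nodes are inside $e$.

Let $m_j$ be the number of constraints that $j$ is inside. The two slacks of a training point sum to $1$, so by Lemma 7 each point contributes at most one to $m_j$.

*Forward covers.* Toss a fair coin for each constraint. A node $j$ *agrees* with the coin of $e$ if the coin shows heads exactly when $h_e(j)=0$. Keep those $j\in J$ that agree with the coins of all constraints they are inside. No pair of kept nodes is covered forward, so at most $n$ nodes are kept. Taking expectations,
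$$\sum_{j\in J}2^{-m_j}\le n.\tag{9}$$

*Backward covers in a steep chain.* Here nodes are inside near constraints only. This time, keep those $j\in J$ that agree with the coins of the $n-m_j$ near constraints they are *not* inside. By Lemma 7, no near constraint covers a pair of kept nodes backward. Lemma 8(3) gives
$$\sum_{j\in J}2^{-(n-m_j)}\le n+1.$$
With (9) and Cauchy–Schwarz, $|J|\le(n+1)2^{n/2}$.

*Backward covers in general.* For each point $i$, independently choose $X_i\in\{0,1,*\}$ with probabilities $q_0,q_1,q_*$. Keep $j$ if, for every $e=(i,\tau)$ that $j$ is not inside, we have $X_i=\tau$ exactly when $h_e(j)=0$. By Lemmas 7 and 8(2), at most one node is kept. So the probabilities $\pi_j$ of being kept satisfy $\sum_j\pi_j\le1$.

Each $\pi_j$ has one factor per training point. If $j$ is inside $(i,\tau)$, the factor is $1-q_{1-\tau}$. If $j$ is inside neither constraint of $i$, it is $q_0$, $q_1$ or $q_*$, according as $\beta_i$ at node $j$ is $0$, $1$ or fractional.

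First take $q_0=q_1=q:=0.227$. Then $\pi_j\ge(1-q)^{m_j}q^{n-m_j}$. Hence at most $(q^q(1-q)^{1-q})^{-n}<1.71^n$ nodes have $m_j\ge(1-q)n$. By (9), at most $n2^{(1-q)n}<n\,1.71^n$ nodes of $J$ have smaller $m_j$. This proves the first general bound.

For $n_0>n/6$ the second bound is weaker than the first. Otherwise take $q_1=q:=2n_0/n\le1/3$ and $q_0=q_*=(1-q)/2$. Since $\mathbf 1^T\beta\le2n_0$, at most $2n_0$ points have $\beta_i\ge1-\eta$ at node $j$. Each of them contributes a factor of at least $q$ to $2^{-m_j}\pi_j$. Every other point contributes exactly $(1-q)/2$. Using $1-q\ge4^{-q}$, we get
$$2^{-m_j}\pi_j\ge2^{-n}(1-q)^n(2q)^{2n_0}\ge2^{-n}(n_0/n)^{2n_0}.$$
By (9) and Cauchy–Schwarz, $|J|\le\sqrt n\,2^{n/2}(n/n_0)^{n_0}$. ∎

### 5.4 The Approximate Path

It remains to show that a greedy choice of classifiers can only take long if it produces a long chain.

**Theorem 10.** *Let $0<\varepsilon\le1$. On any $n$ points in any dimension, the $C$-SVM has a $(1+\varepsilon)$-approximate path of size $O(n^32^{n/2}/\varepsilon)$. The $\nu$-SVM has one of size*
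$$O(n^3/\varepsilon)\cdot\min\{1.71^n,\ 2^{n/2}(n/n_0)^{n_0}\}.$$

*Proof.* If $w(0)=0$, then $w(\lambda)=0$ throughout and there is nothing to prove. Otherwise let $\kappa:=1+\varepsilon/3$. Let $f$ denote the function $z$ for the $\nu$-SVM, and the function $\xi$ for the $C$-SVM.

Starting from $\lambda_0:=0$, let $\lambda_{j+1}$ be the smallest $\lambda$ with
$$r(\lambda)\le r(\lambda_j)/\kappa\quad\text{and}\quad f(\lambda)\ge\kappa f(\lambda_j).$$
We stop if there is none. The value $\lambda_1$ exists, and $f(\lambda_1)>0$ because $0<r(\lambda_1)<r(0)$. By continuity, on each interval $[\lambda_j,\lambda_{j+1}]$ one of $r$ and $f$ varies by a factor of at most $\kappa$. Since $r$ tends to $0$, the same is true of $f$ on the final unbounded interval. We fix an optimal pair for each $\lambda_j$, using $w(0)$ and $\beta^*$ for $j=0$.

*The $\nu$-SVM.* We output all $u_j$. Suppose $\delta(\mu)>0$, and take the optimal pair from Section 2.2, with values $\lambda,r,z,t$. Let $\lambda_j$ be the last grid value not exceeding $\lambda$. By (3), $t\ge t_j+r(z-z_j)$. By (2) and (5), the margin of $u_j$ is at least
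$$\mu\,\frac{t-\ell_j}{r_j}\ge\mu\Big(z_j+\frac r{r_j}(z-z_j)\Big)\ge\frac{\mu z}\kappa=\frac{\delta(\mu)}\kappa.$$
The last inequality holds because $z_j\ge z/\kappa$ or $r\ge r_j/\kappa$.

Let $K:=\lceil\log_\kappa T\rceil=O(n/\varepsilon)$. Every $K$-th pair, starting from $j=1$, forms a chain. Lemma 9 now bounds the size of the output.

*The $C$-SVM.* We output all $(w_j,b_j)$, and $w=0$ with its best offset. On an interval where $r$ varies by at most $\kappa$, the classifier at the left end is within a factor $\kappa^2\le1+\varepsilon$ of optimal. Where $\xi$ varies by at most $\kappa$, the classifier at the right end is within a factor $\kappa$. On the unbounded interval, $w=0$ plays this role.

Again we pass to every $K$-th pair and renumber. Then $r_{j+1}\le r_j/T$ and $\xi_{j+1}\ge T\xi_j>0$. By (4),
$$z_j\le\frac{2\xi_{j+1}}{r_j},\qquad z_{j+2}\ge\frac{\xi_{j+2}-\xi_{j+1}}{r_{j+1}}\ge\frac{T(T-1)\xi_{j+1}}{r_j}\ge Tz_j.$$
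So every second one of these pairs forms a steep chain, and Lemma 9 completes the proof. ∎

## 6 Conclusion

The order $2^{n/2}$, obtained in [8] as a lower bound on the number of bends, persists when solutions may be suboptimal by any prescribed factor. For approximate paths of the $C$-SVM it is the true worst-case complexity up to a polynomial factor. The same holds for the $\nu$-SVM with a class of bounded size. The exponential behavior is also visible in the classifiers themselves, which can sweep out an entire orthant.

For the $\nu$-SVM with two large classes, we have only located the base between $\sqrt2$ and $1.71$. Its exact value remains open.
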